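# Varying the Window Length Defeats Drift Adversarials

Claude

*Autonomous unpublished manuscript*

**Abstract.** A drift detector that compares two adjacent sliding windows of length $l$ misses every $l$-periodic drift. We ask what happens if the length changes while the windows slide. For every length schedule that is bounded above and below and never moves a window boundary backwards, we determine all undetected drifts. They exist if and only if the windows tile the time axis in two different ways, so an arbitrarily small wobble can remove them. We then measure how much drift can be hidden below a threshold $\varepsilon$. Every finite ensemble of constant lengths loses a power of $\varepsilon$, whereas one slowly wobbling length has the exact rate $\varepsilon\log(1/\varepsilon)$. The logarithm is unavoidable if the boundaries move with speed bounded away from zero. A zigzag schedule removes it: with one test per sample, it controls the scan over all shorter window lengths up to a factor of 13, on every data stream.

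## 1 Introduction

Monitoring a data stream requires noticing when its distribution changes, i.e., when concept drift occurs. Most detectors do so by comparing two time windows, and the choice of windows determines what they can see [1, 2]. Hinder, Vaquet, and Hammer [1] call a drift that is invisible to a detector a *drift adversarial*. They compute the adversarials of three standard schemes. For two sliding windows of length $l$, these are the $l$-periodic drifts.

The remedies named in [1] are to combine several detectors or to leave the two-window setup. Adaptive windowing [3] likewise examines many splits at each step. We consider a cheaper option: keep one test per time point, but let the length follow a schedule $l(t)$. The schedule is deterministic and known to the attacker, who might simply deform the periodic drift to follow it. We show that this is impossible. Varying the length never produces a non-periodic adversarial, and periodic ones survive only in an explicitly described resonant case.

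Mathematically, we study a mean value property with one radius per point. For constant radius, the bounded solutions are given by the Choquet–Deny theorem [4]. For variable radius, Liouville theorems are known in higher dimensions, while on the line they fail because of periodic functions (see [5] and its references). Our Proposition 1 identifies when they fail within our class of radii. The closest methods come from random walks on homeomorphisms of the line. Deroin et al. [6] prove that for symmetric walks the invariant Radon measure is unique unless there is a discrete orbit, and Brofferio et al. [7] study uniqueness without symmetry. From [6] we borrow the use of oscillation and of the distance between coupled trajectories as a martingale. Our maps need not be mutually inverse or even injective, and we obtain explicit solution spaces and sharp rates.

Section 2 fixes the setup. Section 3 states the classification, the rates, and a finite-sample guarantee. Section 4 gives examples and Section 5 concludes. Proofs are in the appendix.

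## 2 Concept Drift and Window Schedules

As in [1], a stream is a family of distributions $\mathcal D_t$, $t\in\mathbb R$, and time carries the Lebesgue measure. In the limit of infinite sampling rate, a detector raises an alarm if the mean distributions differ on one of its window pairs. Let $\mathrm{Adv}_0$ be the set of measurable $f:\mathbb R\to[0,1]$, identified up to null sets, that have equal means on the two windows of every pair. The detector stays silent if and only if $t\mapsto\mathcal D_t(S)$ lies in $\mathrm{Adv}_0$ for all measurable $S$ [1, Theorem 1]. The non-constant elements are the *adversarial functions*. Each gives an undetected drift $f(t)P+(1-f(t))Q$ for distributions $P\ne Q$.

A *schedule* is a 1-Lipschitz function $l:\mathbb R\to[l_{\min},l_{\max}]\subset(0,\infty)$. Its detector compares
$$[t-l(t),\,t]\quad\text{with}\quad[t,\,t+l(t)],\qquad t\in\mathbb R .$$
The Lipschitz condition says exactly that the boundaries $g_\pm(t)=t\pm l(t)$ never move backwards. Put
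$$F(t)=\int_0^t f,\qquad \Delta_lF(t)=F(t+l(t))-2F(t)+F(t-l(t)).$$
Then $\Delta_lF(t)$ is $l(t)$ times the difference of the two window means. Hence $f\in\mathrm{Adv}_0(l)$ if and only if $\Delta_lF=0$. We write $\Delta_r$ when the length is a constant $r$.

## 3 Adversarial Attacks on Windows of Varying Length

### 3.1 Exact Adversarials

A *grid* of $l$ is a set $x+d\mathbb Z$ on which $l\equiv d$. In other words, it is a tiling of the time axis by windows in which every tile is compared with both neighbors.

All grids of $l$ have the same spacing. Indeed, $g_+$ preserves order, so a point advancing along a wider grid cannot overtake one advancing along a narrower grid. The union $K$ of all grids is therefore empty or a closed $d$-periodic set.

**Theorem 1.** *Let $l$ be a schedule. If $K=\emptyset$, then $\mathrm{Adv}_0(l)$ consists of the constants. Otherwise,*
$$\mathrm{Adv}_0(l)=\{f:\mathbb R\to[0,1]\mid f\text{ is }d\text{-periodic and constant on each component of }\mathbb R\setminus K\}.$$
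*In particular, adversarials exist if and only if $l$ has at least two grids.*

No periodicity or differentiability of $l$ is assumed. The sliding-window result of [1] is the case $K=\mathbb R$.

### 3.2 Adversarials Below a Threshold

Real detectors use a threshold, so an attacker only needs to make the statistic small.

**The limiting case.** Sufficiently slow drift escapes all sliding windows of bounded length. The appropriate benchmark is therefore the scan over *all* lengths up to a fixed bound, which we take to be 1:
$$\mathrm{Scan}(f)=\sup_{t\in\mathbb R,\ 0<r\le1}|\Delta_rF(t)| .$$
For a finite ensemble $\mathcal L$ of schedules, the *hidden drift* at threshold $\varepsilon$ is
$$\omega_{\mathcal L}(\varepsilon)=\sup\{\mathrm{Scan}(f)\mid f:\mathbb R\to[0,1],\ \|\Delta_lF\|_\infty\le\varepsilon\text{ for all }l\in\mathcal L\}.$$
The example $F(t)=t/2+(\varepsilon/4)\sin\pi t$ shows that $\omega_{\mathcal L}(\varepsilon)\ge\varepsilon$ whenever $\varepsilon\le1/2$. Define the *zigzag schedule* by
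$$z_L(t)=L+\operatorname{dist}(t,L\mathbb Z).$$

**Theorem 2.** *The following hold for all sufficiently small $\varepsilon$, with positive constants that depend on the schedules.*

1. *If $\mathcal L$ consists of $m$ constant lengths, then $\omega_{\mathcal L}(\varepsilon)\ge c\,\varepsilon^{(m-1)/(m+1)}$.*
2. *If all schedules in $\mathcal L$ have Lipschitz constant less than 1, then $\omega_{\mathcal L}(\varepsilon)\ge c\,\varepsilon\log(1/\varepsilon)$.*
3. *Let $l$ be periodic and $C^1$ with $\max|l'|<1$. Then $\omega_l(\varepsilon)=\Theta(\varepsilon\log(1/\varepsilon))$ if and only if either $l$ has no grid, or $l$ has exactly one grid and $l'$ is nonzero at some point of it.*
4. *The zigzag satisfies $\varepsilon\le\omega_{z_1}(\varepsilon)\le13\,\varepsilon$.*

Part 1 is a standard small-divisor effect, familiar from boxcar deconvolution [8], and serves as the baseline. By [1], two incommensurable lengths leave no exact adversarial. They still hide drift of order at least $\varepsilon^{1/3}$. The zigzag escapes part 2 because at any moment one of its outer boundaries stands still. Table 1 summarizes the comparison.

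| Windows | Tests per time point | $\mathrm{Adv}_0$ | Hidden drift |
|---|---|---|---|
| constant length $l$ | 1 | $l$-periodic | $\Theta(1)$ |
| $m\ge2$ incommensurable lengths | $m$ | constants | $\Omega(\varepsilon^{(m-1)/(m+1)})$ |
| slow wobble (Section 4) | 1 | constants | $\Theta(\varepsilon\log(1/\varepsilon))$ |
| zigzag | 1 | constants | $\Theta(\varepsilon)$ |

*Table 1: Exact and approximate adversarials of sliding-window schemes.*

**The finite case.** Let $v_1,\dots,v_n$ be vectors in a normed space, and put
$$S_r(t)=\Big\|\sum_{t<i\le t+r}v_i-\sum_{t-r<i\le t}v_i\Big\| .$$
If $v_i=\varphi(x_i)$ for a kernel feature map $\varphi$, this is $r$ times the biased maximum mean discrepancy (MMD) [9] of the two windows.

> **Algorithm 1: Zigzag Drift Detector** (base length $L=2^j$ with $j\ge1$, threshold $\theta$)
>
> For each integer $u$ with $z_L(u)\le u\le n-z_L(u)$: raise an alarm at $u$ if $S_{z_L(u)}(u)>\theta$.

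The algorithm stores at most $3L$ samples at a time. Call an integer $t$ *interior* if $(2j+2)L\le t\le n-(2j+2)L$.

**Theorem 3.** *For all $v_1,\dots,v_n$ and every interior $t$,*
$$\max_{1\le r\le L}S_r(t)\le13\max_{|u-t|\le2jL}S_{z_L(u)}(u).$$

Thus a single test per position replaces $L$ tests, at the price of a constant factor and a delay of $O(L\log L)$. Since the inequality is deterministic, it also applies to expectations.

**Corollary 1.** *Let $X_1,\dots,X_n$ be independent, let $\varphi$ map into the unit ball of a separable Hilbert space, and let $0<\alpha<1$. Run Algorithm 1 with $v_i=\varphi(X_i)$ and*
$$\theta=\sqrt{3L}\,\big(1+\sqrt{2\log(n/\alpha)}\big).$$
*Without drift, the probability of any alarm is at most $\alpha$. Suppose instead that two adjacent windows of length $r\le L$ meet at an interior $t$, and that their mean distributions have MMD larger than $26\,\theta/r$. Then, with probability at least $1-\alpha$, there is an alarm within distance $2jL$ of $t$, whatever the distributions of the other samples.*

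## 4 Examples

**A slow wobble.** Let $l(t)=L+\delta\sin(2\pi t/p)$ with $p>2L$ and $0<\delta<p/(2\pi)$, $\delta<L$. Suppose there were a grid, of spacing $d\le L+\delta<p$. As $l$ takes each value at most twice per period, we would have $d=p/2$. But $l(x)+l(x+p/2)=2L$ then forces $d=L$, a contradiction. So for arbitrarily small $\delta$ there is no adversarial, and the hidden drift is $\Theta(\varepsilon\log(1/\varepsilon))$. In the resonant case $p=L$ we get $K=(L/2)\mathbb Z$, and exactly the square waves switching on $K$ survive.

**Tailored detectors.** Motivated by water networks, [1] proposes detectors whose adversarials are exactly the expected drifts. A constant length of one week ignores *every* weekly pattern. Let $K\neq\emptyset$ instead be a closed $d$-periodic set of expected switching times, and take $l(t)=d+\delta\operatorname{dist}(t,K)$ with $0<\delta\le1$. By Theorem 1, this detector ignores precisely the $d$-periodic patterns that are constant between those times.

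**Two variations that fail.** Jumping between lengths is not enough. If $l=1$ on $(-\infty,0)$ and $l=2$ on $[0,\infty)$, there is no grid, yet all 1-periodic drifts remain undetected.

Nor does wobbling always protect a detector with a fixed reference window. Let $l$ be smooth and $p$-periodic with $|l'|<1$, and suppose $g_+$ has a Diophantine rotation number on $\mathbb R/p\mathbb Z$. The Herman–Yoccoz theorem [10] gives a smooth diffeomorphism $V$ with $V(t+p)=V(t)+p$ and $V\circ g_+=V+\tau$ for some $\tau>0$. For small $c$, the function $f=\frac12+c\,(\sin(2\pi V/\tau))'$ takes values in $[0,1]$ and has mean $\frac12$ on every window $[t,t+l(t)]$. Preceded by a reference window on which $f=\frac12$, it is an adversarial.

## 5 Conclusion

The blind spot of two sliding windows depends on an exact resonance, and a single window pair of varying length suffices to remove it. We classified the exact adversarials of all schedules and determined which smooth periodic schedules attain the rate $\varepsilon\log(1/\varepsilon)$. The zigzag matches the full scan up to a constant. Our results are theoretical, and the constants have not been optimized. Unbounded and data-dependent lengths are not covered.

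## References

[1] F. Hinder, V. Vaquet, B. Hammer. Adversarial attacks for drift detection. arXiv:2411.16591, 2024.

[2] B. Gower-Winter, M. Groen, G. Krempl. The window dilemma: why concept drift detection is ill-posed. arXiv:2602.06456, 2026.

[3] A. Bifet, R. Gavaldà. Learning from time-changing data with adaptive windowing. *SIAM International Conference on Data Mining*, 2007.

[4] G. Choquet, J. Deny. Sur l'équation de convolution $\mu=\mu*\sigma$. *C. R. Acad. Sci. Paris* 250, 1960.

[5] W. Hansen, N. Nikolov. One-radius results for supermedian functions on $\mathbb R^d$, $d\le2$. arXiv:0908.1251.

[6] B. Deroin, V. Kleptsyn, A. Navas, K. Parwani. Symmetric random walks on $\mathrm{Homeo}^+(\mathbb R)$. *Ann. Probab.* 41, 2013.

[7] S. Brofferio, D. Buraczewski, T. Szarek. On uniqueness of invariant measures for random walks on $\mathrm{HOMEO}^+(\mathbb R)$. arXiv:2008.01185.

[8] I. Johnstone, M. Raimondo. Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* 32, 2004.

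[9] A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf, A. Smola. A kernel two-sample test. *JMLR* 13, 2012.

[10] J.-C. Yoccoz. Conjugaison différentiable des difféomorphismes du cercle dont le nombre de rotation vérifie une condition diophantienne. *Ann. Sci. ENS* 17, 1984.

[11] R. Durrett. *Probability: Theory and Examples*, 5th ed., 2019.

[12] D. Malicet. Random walks on $\mathrm{Homeo}(S^1)$. *Comm. Math. Phys.* 356, 2017.

[13] É. Le Page. Théorèmes limites pour les produits de matrices aléatoires. *Lecture Notes in Math.* 928, 1982.

[14] M. Avellaneda, F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 1987.

## A Proofs

Call a continuous function $u$ *harmonic* if $\Delta_lu=0$. Affine functions are harmonic. For independent uniform signs $s_1,s_2,\dots$, define
$$Z_0^x=x,\qquad Z_n^x=g_{s_n}(Z_{n-1}^x),$$
using the same signs for all starting points $x$. A step from $t$ changes $u$ by $\frac12\Delta_lu(t)$ in expectation. In particular, $Z_n^x$ is a martingale whose steps have size in $[l_{\min},l_{\max}]$.

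A martingale with bounded increments almost surely either converges or oscillates between $-\infty$ and $+\infty$ [11, Theorem 4.3.1]. Ours cannot converge. Hence it almost surely oscillates, and so visits every closed interval of length $l_{\max}$.

### A.1 Proof of Theorem 1

**Proposition 1.** *A bounded, non-constant harmonic function $H$ equals its supremum on some grid and its infimum on another.*

*Proof.* Let $J$ be a closed interval of length $l_{\max}$. Stopping $H(Z_n^x)$ when the walk enters $J$ gives $\min_JH\le H(x)\le\max_JH$ for all $x$. So the disjoint closed sets
$$M_-=\{H=\inf H\},\qquad M_+=\{H=\sup H\}$$
meet every such $J$. By harmonicity, each is mapped into itself by both $g_+$ and $g_-$.

*Step 1: ascents.* An *ascent* is an interval $[x,y]$ with $x\in M_-$ and $y\in M_+$ whose interior avoids both sets. Every interval that starts in $M_-$ and ends in $M_+$ contains an ascent: take its first point in $M_+$ and the last point of $M_-$ before that. Distinct ascents are disjoint. By continuity of $H$, only finitely many meet a given compact set. They occur arbitrarily far in both directions, so we can list them in increasing order as $J_i=[x_i,y_i]$, $i\in\mathbb Z$.

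The interval $g_\pm(J_i)=[g_\pm(x_i),g_\pm(y_i)]$ contains an ascent. Let $i+k_\pm(i)$ be the index of the first one. Since $g_\pm(y_i)\le g_\pm(x_{i+1})$, this index increases strictly with $i$. Thus $k_+$ and $k_-$ are nondecreasing.

*Step 2: $k_++k_-=0$.* Suppose $k_+(i_0)+k_-(i_0)>0$. The random walk $R_n=\sum_{q\le n}k_{s_q}(i_0)$ has positive drift. With positive probability it therefore stays nonnegative and tends to infinity. For $i\ge i_0$ we have $g_\pm(y_i)\ge y_{i+k_\pm(i_0)}$. On that event, induction gives
$$Z_n^{y_{i_0}}\ge y_{i_0+R_n}\to\infty,$$
contradicting oscillation. A negative sum is excluded in the same way, using $g_\pm(x_i)\le x_{i+k_\pm(i_0)}$ for $i\le i_0$. Two nondecreasing functions with sum zero are constant, so $k_\pm\equiv\pm k$.

*Step 3: lengths.* Since $g_+(t)+g_-(t)=2t$,
$$2|J_i|=|g_+(J_i)|+|g_-(J_i)|\ge|J_{i+k}|+|J_{i-k}| .$$
The sequence $n\mapsto|J_{nk}|$ is positive and concave on $\mathbb Z$, hence constant. Equality therefore holds for $i=nk$, which means $g_\pm(J_{nk})=J_{(n\pm1)k}$. In particular,
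$$x_{(n+1)k}-x_{nk}=l(x_{nk})=x_{nk}-x_{(n-1)k}.$$
So $\{x_{nk}\}_n\subset M_-$ is a grid. The same holds for $\{y_{nk}\}_n\subset M_+$. ∎

*Proof of Theorem 1.* Let $f\in\mathrm{Adv}_0(l)$, and let $c_n$ be the affine function that agrees with $F$ at $\pm n$. Its slope lies in $[0,1]$, so $F-c_n$ is harmonic and 1-Lipschitz. Stopping the walk when it leaves $(-n,n)$ yields $|F-c_n|\le l_{\max}$ on $[-n,n]$. A subsequence of $(c_n)$ converges to an affine function $c$, and $H=F-c$ is bounded and harmonic. If $K=\emptyset$, then $H$ is constant by Proposition 1, and so is $f$.

Now let $K\ne\emptyset$. We claim that every continuous $d$-periodic function $u$ that is affine on the components of $\mathbb R\setminus K$ is harmonic. At $t\in K$, periodicity gives $\Delta_lu(t)=0$. If $t$ lies in a component $(x,y)$, monotonicity gives $g_\pm(t)\in[x\pm d,y\pm d]$. The two points $g_\pm(t)\mp d$ then lie in $[x,y]$ and have midpoint $t$, so again $\Delta_lu(t)=0$. This proves the claim. The inclusion "$\supset$" follows, since the primitive of any $f$ of the stated form is such a $u$ plus a linear function.

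Conversely, on each grid $H$ is a bounded sequence with vanishing second differences, so it is constant there. Let $u$ agree with $H$ on $K$ and interpolate affinely in between. Then $u$ is Lipschitz and $d$-periodic, and it is harmonic by the claim. The function $H-u$ is bounded, harmonic, and zero on every grid. By Proposition 1 it vanishes. Hence $f=c'+u'$ has the stated form.

If there is just one grid, all such $f$ are constant. If there are grids through $x$ and $y$ with $x<y<x+d$, the indicator of $[x,y]+d\mathbb Z$ is an adversarial. ∎

### A.2 Lower bounds in Theorem 2

*Part 1.* Let the lengths be $l_1,\dots,l_m$, and put $Q=\lceil(\pi l_1/\varepsilon)^{1/(m+1)}\rceil$. Dirichlet's theorem gives an integer $1\le q\le Q^{m-1}$ with $\operatorname{dist}(ql_i/l_1,\mathbb Z)\le1/Q$ for all $i$. Let
$$F(t)=\frac t2+A\sin\frac{2\pi qt}{l_1},\qquad A=\frac{l_1}{4\pi Q^{m-1}}.$$
Then $F'\in[0,1]$ and $\|\Delta_rF\|_\infty=4A\sin^2(\pi qr/l_1)$. For $r=l_i$ this is at most $\pi l_1Q^{-m-1}\le\varepsilon$. On the other hand,
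$$\mathrm{Scan}(F')\ge4A\sup_{0<r\le1}\sin^2(\pi r/l_1)\ge c\,\varepsilon^{(m-1)/(m+1)}.\qquad∎$$

*Part 2.* Let $\Gamma$ consist of the maps $g_\pm$ of all schedules in $\mathcal L$ together with their inverses. They share a Lipschitz constant $\Lambda\ge2$. Let $O_k$ be the set of images of $0$ under compositions of at most $k$ elements of $\Gamma$. Take the largest integer $n$ with $4\varepsilon(\Lambda(|\Gamma|+1))^n\le\frac12$, so that $n\ge c\log(1/\varepsilon)$. Define
$$\psi_k(t)=\Big(1-\frac{\operatorname{dist}(t,O_k)}{2\varepsilon\Lambda^k}\Big)_+,\qquad H=\sum_{k=0}^{n-1}\psi_k,\qquad F(t)=\frac{t+\varepsilon H(t)}2 .$$
As $H$ is $(1/\varepsilon)$-Lipschitz, we have $F'\in[0,1]$.

For $\gamma\in\Gamma$ we have $\psi_{k+1}\circ\gamma\ge\psi_k$, hence $H\circ\gamma\ge H-1$. Applying this to $\gamma^{-1}$ as well gives $|H\circ\gamma-H|\le1$. Therefore $|\Delta_lF|\le\varepsilon$ for all $l\in\mathcal L$.

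The set $\{H\ne0\}$ has measure at most $4\varepsilon\Lambda^{n-1}|O_{n-1}|\le\frac12$. So some $r\in(0,1]$ satisfies $H(r)=H(-r)=0$. Since $H(0)=n$, we get $|\Delta_rF(0)|=\varepsilon n$. ∎

*Part 3, necessity.* If there are two grids, Theorem 1 shows that $\omega_l$ does not tend to zero.

Suppose now that $l'$ vanishes on a grid $G$ of spacing $d$, and write $a(t)=\operatorname{dist}(t,G)$. The maps $g_\pm$ send $G$ onto $G$ and have $\Lambda$-Lipschitz inverses for some $\Lambda\ge1$. Thus $a\circ g_\pm\ge a/\Lambda$. Fix $\eta\in(0,\frac12]$. By uniform continuity of $l'$, there is $0<\rho\le\min(1,d/2)$ such that $|l(t)-d|\le\eta\,a(t)$ whenever $a(t)\le\Lambda\rho$. Put
$$A=\frac{\varepsilon}{4\eta},\qquad H=A\Big(\log\frac{\rho}{\max(a,2A)}\Big)_+,\qquad F(t)=\frac t2+H(t).$$
Then $F'\in[0,1]$.

If $a(t)\ge\Lambda\rho$, then $H$ vanishes at $t$ and at $g_\pm(t)$. Otherwise $|a(g_\pm(t))-a(t)|\le\eta\,a(t)$, so $|H(g_\pm(t))-H(t)|\le2A\eta$. In both cases $|\Delta_lF(t)|\le\varepsilon$.

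For $x\in G$ and small $\varepsilon$, we have $|\Delta_\rho F(x)|=2A\log(\rho/(2A))$. Hence
$$\liminf_{\varepsilon\to0}\frac{\omega_l(\varepsilon)}{\varepsilon\log(1/\varepsilon)}\ge\frac1{2\eta},$$
and $\eta$ was arbitrary. ∎

### A.3 The upper bound in Theorem 2, part 3

Let $l$ have period $p$ and satisfy the stated condition. By Proposition 1, all bounded harmonic functions are constant. The three steps below adapt familiar techniques: an invariance principle (cf. [12]), contraction of a fractional moment [13], and a compactness argument [14]. None of the results of these papers is needed.

**Lemma 1.** *No nonempty closed $p$-periodic set $M\subset\{l'=0\}$ is mapped into itself by both $g_+$ and $g_-$.*

*Proof.* Suppose $M$ is such a set. Let $M_r$ be its open $r$-neighborhood, and let $m(r)$ be the measure of $M_r$ per period. Put $\eta=\sup_{M_r}|l'|$, which tends to $0$ with $r$. Then $g_\pm(M_r)\subset M_{(1+\eta)r}$. A component $I$ of $\mathbb R\setminus M$ contributes $\min(|I|,2r)$ to $m(r)$, so $m((1+\eta)r)\le(1+\eta)m(r)$.

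Let $\nu_r$ be Lebesgue measure on $M_r$ divided by $m(r)$. For continuous, compactly supported $\psi\ge0$, substitution gives
$$\int\psi\circ g_\pm\,d\nu_r\le\frac1{(1-\eta)m(r)}\int_{M_{(1+\eta)r}}\psi\le\frac{\int\psi\,d\nu_r+C_\psi\eta}{1-\eta}.$$
Let $\nu$ be a vague subsequential limit of $\nu_r$ as $r\to0$. It is periodic, is supported on $M$, and satisfies $(g_\pm)_*\nu\le\nu$. Both sides have mass one per period, so $\nu$ is invariant under both maps.

If $\nu$ has atoms, those of maximal mass form a discrete periodic set $\{a_i\}_{i\in\mathbb Z}$, listed increasingly. The increasing homeomorphisms $g_\pm$ preserve this set, so $g_\pm(a_i)=a_{i+k_\pm}$ for some integers $k_\pm$. Summing $a_{i+k_+}+a_{i+k_-}-2a_i=0$ over one period gives $(k_++k_-)p=0$. Thus $\{a_{nk_+}\}_n$ is a grid inside $\{l'=0\}$, which is excluded.

If $\nu$ has no atoms, then $H(t)=\int_0^td\nu-t/p$ is continuous and periodic. By invariance, $\Delta_lH$ is constant. Evaluating at a maximum and a minimum of $H$ shows that this constant is zero, so $H$ is constant. Then $\nu$ has full support, $M=\mathbb R$, and $l$ is constant. This is also excluded. ∎

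**Lemma 2.** *There are $N\in\mathbb N$ and $\kappa,\rho\in(0,1)$ such that*
$$\mathbb E\sqrt{Z_N^y-Z_N^x}\le\kappa\sqrt{y-x}\qquad\text{whenever }0\le y-x<\rho .$$

*Proof.* The derivative $\partial_xZ_n^x=\prod_{q\le n}(1+s_ql'(Z_{q-1}^x))$ is a positive martingale of mean one. So $\Phi_n(x)=\mathbb E\sqrt{\partial_xZ_n^x}$ is at most 1 and nonincreasing in $n$. It is continuous and periodic in $x$.

If $\Phi_n(x)=1$ for all $n$, strict concavity of the square root forces all these derivatives to equal 1. Then $l'$ vanishes at every point reachable from $x$. The closure of the set of these points and their translates by $p\mathbb Z$ contradicts Lemma 1.

Hence the increasing open sets $\{\Phi_n<1\}$ cover $[0,p]$, and $\max\Phi_N<1$ for some $N$. Each of the $2^N$ possible maps $x\mapsto Z_N^x$ has a uniformly continuous derivative. The claim follows for any $\kappa\in(\max\Phi_N,1)$ and small enough $\rho$. ∎

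Write $F_x$ for $F$ minus the affine function that agrees with $F$ at $x$ and $x+1$.

**Lemma 3.** *Let $f:\mathbb R\to[0,1]$ satisfy $\|\Delta_lF\|_\infty\le\varepsilon$ with $0<\varepsilon\le\frac12$, and put $B=\mathrm{Scan}(f)$. Then*
$$|F_x(y)|\le2B(1+|y-x|)^2\qquad\text{for all }x,y,\tag{1}$$
$$|F_x(y)|\le C\big(B\sqrt{y-x}+\varepsilon\log(1/\varepsilon)\big)\qquad\text{for }0\le y-x<\rho,\tag{2}$$
*where $C$ depends only on $l$.*

*Proof.* On a unit interval, let $v$ be $F$ minus its chord, and let $|v|$ be maximal at $t$. If $r$ is the distance from $t$ to the nearer endpoint, then $|v(t)|\le|\Delta_rv(t)|\le B$. Summing second differences along $x+\mathbb Z$ gives $|F_x(x+i)|\le B\,i(i-1)/2$ for $i\in\mathbb Z$. These two bounds imply (1).

For (2), let $D_k=Z_{kN}^y-Z_{kN}^x\ge0$ and $T=\inf\{k\mid D_k\ge\rho\}$. Lemma 2 and induction give $\mathbb E[\sqrt{D_k};\,T\ge k]\le\kappa^k\sqrt{y-x}$. Consequently,
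$$\mathbb P(T=k)\le\kappa^k\sqrt{(y-x)/\rho},\qquad\mathbb E[D_k;\,T>k]\le\kappa^k .$$

Consider the process $F_x(Z_n^y)-F_x(Z_n^x)$. It starts at $F_x(y)$, and each step changes it by at most $\varepsilon$ in conditional expectation. Stop it at $n=N\min(T,k)$. On $\{T>k\}$ its final absolute value is at most $D_k$, because $F_x$ is 1-Lipschitz. On $\{T=i\}$ with $i\le k$, that value is at most $4B(2+iNl_{\max})^2$ by (1). Therefore
$$|F_x(y)|\le kN\varepsilon+\kappa^k+4B\sqrt{\frac{y-x}\rho}\,\sum_{i\ge1}\kappa^i(2+iNl_{\max})^2 .$$
Choosing $k=\lceil\log\varepsilon/\log\kappa\rceil$ gives (2). ∎

*Proof of the upper bound.* Suppose it fails. Then there are $\varepsilon_i\to0$ and functions $f^{(i)}:\mathbb R\to[0,1]$ with $\|\Delta_lF^{(i)}\|_\infty\le\varepsilon_i$ such that $B_i=\mathrm{Scan}(f^{(i)})$ satisfies
$$\frac{B_i}{\varepsilon_i\log(1/\varepsilon_i)}\to\infty .$$
After translating by multiples of $p$, we may assume $|\Delta_{r_i}F^{(i)}(t_i)|\ge B_i/2$ for some $t_i\in[0,p]$ and $r_i\le1$.

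Put $u_i=F_0^{(i)}/B_i$. By (1), these functions are locally uniformly bounded. By (2) and the identity
$$u_i(y)-u_i(x)=F_x^{(i)}(y)/B_i+(y-x)\big(u_i(x+1)-u_i(x)\big),$$
they are locally equicontinuous. So a subsequence converges locally uniformly to a function $u$. It is harmonic and satisfies $|\Delta_ru|\le1$ for all $r\le1$. It is not affine, since $|\Delta_ru(t)|\ge\frac12$ at a limit point $(t,r)$ of $(t_i,r_i)$.

For an integer $n\ge p$, the function $\Delta_pu$ is a sum of $n^2$ translates of $\Delta_{p/n}u$, so it is bounded. It is also harmonic, because $l$ has period $p$. Hence it equals a constant, say $2\beta p^2$. The function $u(t+p)-u(t)-2\beta pt$ is then periodic and harmonic, so it is constant too. It follows that
$$u(t)=\beta t^2+\beta't+w(t)$$
with $w$ continuous and $p$-periodic. Harmonicity of $u$ reads $\Delta_lw=-2\beta l^2$. Evaluating at a maximum and a minimum of $w$ gives $\beta=0$. Thus $w$ is bounded and harmonic, hence constant. So $u$ is affine, a contradiction.

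Together with part 2, this proves sufficiency in part 3. ∎

### A.4 Proofs for the zigzag schedule

*Proof of Theorem 2, part 4, and of Theorem 3.* Write $z=z_L$. In the finite case, extend $(v_i)$ by zeros, let $F(t)=\sum_{i\le t}v_i$, and use integer arguments only. Then $S_r(t)=\|\Delta_rF(t)\|$. Let $\varepsilon$ bound $\|\Delta_zF\|$ at all points used below.

Let $\bar F$ interpolate $F$ affinely between the points of $L\mathbb Z$, and let $H=F-\bar F$. The slope of $\bar F$ changes by $e_k/L$ at $kL$, where $e_k=\Delta_zF(kL)$. Hence
$$\Delta_r\bar F(t)=\sum_k\frac{(r-|t-kL|)_+}{L}\,e_k .$$
For $t\in[kL,(k+1)L]$ and $r\le z(t)$, only $e_k$ and $e_{k+1}$ occur. Their total weight is at most 2, and it is at most 1 if $r\le L$. Thus
$$\|\Delta_zH(t)\|\le3\varepsilon,\qquad\|\Delta_r\bar F(t)\|\le\varepsilon\quad(r\le L).\tag{3}$$

Write $t=kL+s$ with $0\le s<L$. The outer window boundaries are
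$$(g_-(t),g_+(t))=\begin{cases}\big((k-1)L,\ (k+1)L+2s\big),&s\le L/2,\\ \big((k-2)L+2s,\ (k+2)L\big),&s\ge L/2.\end{cases}$$
One of them lies in $L\mathbb Z$, where $H$ vanishes. The other, $h(t)$, satisfies $h(t)\equiv2t\pmod L$ and $|h(t)-t|\le3L/2$. So (3) gives
$$\|H(t)\|\le\tfrac32\varepsilon+\tfrac12\|H(h(t))\| .$$
Iterating this inequality yields $\|H(t)\|\le3\varepsilon$. In the limiting case, the remainder tends to zero because $H$ is bounded. In the finite case, it vanishes after $j$ steps because $2^jt\equiv0\pmod L$.

Applying this bound at $t$ and $t\pm r$, and using (3), we obtain for $r\le L$
$$\|\Delta_rF(t)\|\le\varepsilon+4\cdot3\varepsilon=13\varepsilon .$$
In the finite case, we used $\Delta_zF$ only within distance $L+\frac32(j-1)L+L\le2jL$ of $t$. For interior $t$, the corresponding windows lie inside the stream. ∎

*Proof of Corollary 1.* Each test of Algorithm 1 uses a signed sum of at most $3L$ independent vectors of norm at most 1. The norm of its deviation from its expectation has mean at most $\sqrt{3L}$. Replacing one sample changes this norm by at most 2. By McDiarmid's inequality and a union bound, with probability at least $1-\alpha$ all deviations have norm at most $\theta$.

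Without drift, all expectations vanish, so there is no alarm on this event. Under the stated drift, apply Theorem 3 to the vectors $\mathbb E\varphi(X_i)$. It gives a test within distance $2jL$ of $t$ whose expected signed sum has norm larger than $2\theta$. On the same event, this test raises an alarm. ∎
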